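\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}{Condition}

\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\Qps}{\mathbb{Q}_{p,s}}
\newcommand{\Qis}{\mathbb{Q}_{\infty,s}}
\newcommand{\qm}{q_{\max}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\mcV}{\mathcal{V}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcBS}{\mathcal{BS}}
\newcommand{\defeq}{\triangleq}
\newcommand{\round}[1]{\left\lceil #1\right\rfloor}

\begin{document}

\title{A Short Proof of Universal Representation by\\ Quantized Neural Networks under Fixed-Point Arithmetic}
\author{Claude}
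\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Park, Park, and Hwang states that quantized networks under fixed-point arithmetic represent all fixed-point functions if the activation function satisfies a shape condition and an arithmetic condition.
In this work, we give a short proof of this theorem.
One hidden layer sends distinct inputs to numbers that are far apart, and a single formula then represents any target function, because saturated neurons cancel in pairs.
The proof does not use the shape condition, needs three layers instead of four, and applies unchanged to binary weights.
We further show that the arithmetic condition is necessary for every activation function and amounts to a bound on one greatest common divisor.
\end{abstract}

\section{Introduction}\label{sec:intro}
Universal approximation theorems describe what neural networks can express when their parameters are real numbers and their operations are exact \cite{cybenko,leshno}.
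Quantized networks \cite{jacob} meet neither assumption: their weights come from a finite set, and the value of each neuron is rounded back to that set.
Their expressive power therefore requires its own argument.

Several works address such restrictions.
Ding et al.\ \cite{ding} prove universal approximation for ReLU networks with quantized weights and exact operations.
Leonardi and Spallanzani \cite{leonardi} do so for three-layer networks with step activation functions, ternary hidden weights, and real output weights.
Under floating-point arithmetic, Hwang et al.\ \cite{hwang25} and Park et al.\ \cite{park26} represent arbitrary functions when the first layer can distinguish the inputs and the activation function meets mild conditions, and the minimum depth for ReLU is known to be three \cite{depth26}.

For fixed-point arithmetic, the basic result is due to Park, Park, and Hwang \cite{pph}.
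Their main theorem \cite[Theorem 6]{pph} states that quantized networks with activation function $\sigma$ represent every function $\Qps^d\to\Qps$, where $\Qps$ is the set of fixed-point numbers, under two hypotheses.
The first concerns the \emph{shape} of $\sigma$: after rounding, its maximizers or its minimizers must form a proper segment at one end of $\Qps$.
The second is \emph{arithmetic}: weighted sums of differences of activation values must reach all of $\Qps$ after a common shift and a rounding.
Their proof, the only one we know of, builds indicator functions of boxes through three nested constructions.
We ask the following question:
\[
\textit{How much of this construction does universal representation need?}
\]
Our answer consists of the following results.
\begin{itemize}
\item We first prove the theorem from the arithmetic hypothesis alone, with three layers (Theorem~\ref{thm:main}).
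The complete proof is in Sections~\ref{sec:pf-encoder} and~\ref{sec:pf-main}.
It uses only that rounding saturates and that a non-constant polynomial tends to infinity in absolute value.
\item We then show that the arithmetic hypothesis is necessary for every $\sigma$, and we reduce it to a greatest common divisor (Theorem~\ref{thm:iff}).
Common activation functions can then be checked by evaluating them at two points (Corollary~\ref{cor:act}).
\item We obtain the corresponding characterization for binary weights from the same proofs (Theorem~\ref{thm:binary}).
\item We lastly show that when the shape hypothesis does hold, a variant of our formula improves the parameter bound of \cite{pph} (Theorem~\ref{thm:size}).
\end{itemize}

\subsection{Organization}
Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:results} states the results.
Section~\ref{sec:discussions} compares our argument with earlier ones, credits the ideas it borrows, and counts parameters.
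Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conclusion} concludes.

\section{Problem setup and notations}\label{sec:setup}
We work in the model of \cite{pph} and keep most of its notation.

\subsection{Notations}
We write $\bbN=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$.
Vectors are set in bold, and $x_i$ is the $i$-th entry of $\bfx$.
Throughout, $\sigma:\bbR\to\bbR$ is an arbitrary function, and $p,s\in\bbN$ satisfy $s\le M\defeq2^p-1$.

\subsection{Fixed-point arithmetic}
Let
\[
\qm\defeq M/s,\qquad \Qis\defeq\{k/s:k\in\bbZ\},\qquad \Qps\defeq\Qis\cap[-\qm,\qm].
\]
Since $s\le M$, we have $\pm1\in\Qps$.
For $t\in\bbR$, let $\round{t}$ be the nearest element of $\Qps$, with ties broken away from zero.
This map is odd and non-decreasing, and it \emph{saturates}: it is constant on $[\qm,\infty)$ and on $(-\infty,-\qm]$.
For a function $f$, we write $\round{f}$ for $f$ followed by entrywise rounding.

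\subsection{Neural networks}
An \emph{$L$-layer $\sigma$ quantized network} is a map
\[
\round{\rho_L}\circ\round{\sigma}\circ\round{\rho_{L-1}}\circ\cdots\circ\round{\sigma}\circ\round{\rho_1}:\Qps^d\to\Qps,
\]
where $\sigma$ acts entrywise.
Each entry of $\rho_l(\bfy)$ has the form $b+\sum_{j\in\mathcal I}w_jy_j$, with its own index set $\mathcal I$, weights $w_j\in\Qps$, and bias $b\in\Qis$.
The widths are unrestricted.
The network has \emph{binary weights} if every $w_j$ is $\pm1$.
A class of networks \emph{can universally represent} if, for all $d\in\bbN$, it contains every function $\Qps^d\to\Qps$.

It is convenient to merge the two roundings of a hidden neuron into
\[
\tau(t)\defeq\round{\sigma(\round{t})}\qquad(t\in\bbR).
\]
A hidden neuron then outputs $\tau(b+\sum_jw_jy_j)$.
The function $\tau$ takes values in $\Qps$, agrees with $\round{\sigma}$ on $\Qps$, and is constant on $[\qm,\infty)$ and on $(-\infty,-\qm]$.

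\section{Universal representation via three-layer quantized networks}\label{sec:results}
In this section, we state the sufficient condition (Section~\ref{sec:suff}), its converse (Section~\ref{sec:iff}), and the version for binary weights (Section~\ref{sec:binary}).
All proofs appear in Section~\ref{sec:proofs}.

\subsection{Sufficient condition for universal representation}\label{sec:suff}
We use the following sets from \cite{pph}, dropping the subscripts $\sigma,p,s$. For $b\in\Qis$,
\begin{align*}
\mcV&\defeq\{\tau(u)-\tau(v):u,v\in\Qps\},\\
\mcS^\circ&\defeq\Big\{\textstyle\sum_{j=1}^nw_j\nu_j:n\ge0,\ w_j\in\Qps,\ \nu_j\in\mcV\Big\},\\
\mcS_b&\defeq\{\round{b+\gamma}:\gamma\in\mcS^\circ\}.
\end{align*}
Theorem 6 of \cite{pph} asserts universal representation when $\mcS_b=\Qps$ for some $b\in\Qis$ and the following shape condition holds.
\begin{condition}\label{cond:shape}
There are $\alpha,\beta\in\{-1,1\}$ and $z\in\Qps\setminus\{-\qm\}$ such that the maximizers of $t\mapsto\alpha\tau(\beta t)$ on $\Qps$ are exactly the points $t\ge z$.
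\end{condition}

Our proof does not need this condition.
It starts from an \emph{encoder} that places the inputs far apart on the real line, in an order that we make no attempt to control.

\begin{lemma}\label{lem:encoder}
Let $d\in\bbN$, and suppose that $\tau$ is not constant on $\Qps$.
Then there is a finite sum $E$ of neurons $\bfx\mapsto\tau(x_i+c)$, with $i\in[d]$, $c\in\Qis$, and repetitions allowed, such that
\[
|E(\bfx)-E(\bfy)|\ge2\qm\qquad\text{for all distinct }\bfx,\bfy\in\Qps^d.
\]
\end{lemma}

A shift of size at least $2\qm$ moves all of $\Qps$ into one saturated region.
Hence two neurons that are both shifted by $E(\bfx)-E(\bfa)$ cancel unless $\bfx=\bfa$.
This gives the main theorem.

\begin{theorem}\label{thm:main}
If $\mcS_b=\Qps$ for some $b\in\Qis$, then $\sigma$ quantized networks can universally represent.
Moreover, three layers suffice, and all weights in the first two layers can be taken to be $1$.
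\end{theorem}

We prove Lemma~\ref{lem:encoder} in Section~\ref{sec:pf-encoder} and Theorem~\ref{thm:main} in Section~\ref{sec:pf-main}.
The theorem strictly contains \cite[Theorem 6]{pph}: the function $\sigma(x)=|x|$ has $\mcS_0=\Qps$ but violates Condition~\ref{cond:shape}.

\subsection{Necessary and sufficient condition}\label{sec:iff}
Let $g$ be the greatest common divisor of the integers $s\nu$, $\nu\in\mcV$, with $g=0$ if $\mcV=\{0\}$.
This number decides universal representation, as we prove in Section~\ref{sec:pf-iff}.

\begin{theorem}\label{thm:iff}
The following are equivalent:
\begin{enumerate}
\item[(a)] $\sigma$ quantized networks can universally represent;
\item[(b)] $\mcS_b=\Qps$ for some $b\in\Qis$;
\item[(c)] $1\le g\le s$, or $p=1$ and $g\ge1$.
\end{enumerate}
If they hold, one can take $b=0$ in (b).
\end{theorem}

The necessary condition in \cite[Theorem 1]{pph} is that $\mcN_b=\Qps$ for some $b$, where $\mcN_b$ is defined like $\mcS_b$ with $\tau(\Qps)$ in place of $\mcV$.
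It follows from Theorem~\ref{thm:iff} because $\mcS_b\subset\mcN_b\subset\Qps$.
It is not sufficient in general: if $s=1$, $p\ge2$, and $\tau(\Qps)=\{-1,1\}$, then $\mcN_0=\Qps$ but $g=2$.

Condition (c) holds as soon as two values of $\tau$ differ by a number in $(0,1]$.
In Section~\ref{sec:pf-act}, we use this to recover the examples of \cite[Lemma 8]{pph}, without the additional restrictions on $p$ and $s$ imposed there.

\begin{corollary}\label{cor:act}
If $\sigma$ is the identity, ReLU, ELU, SiLU, Mish, GELU, Sigmoid, or SoftPlus, then $\sigma$ quantized networks can universally represent for all $p,s\in\bbN$ with $s\le2^p-1$.
\end{corollary}

\subsection{Universal representation with binary weights}\label{sec:binary}
Define $\mcBS^\circ$ and $\mcBS_b$ like $\mcS^\circ$ and $\mcS_b$, but with $w_j\in\{-1,1\}$.
The hidden weights in Theorem~\ref{thm:main} are already binary, so no new construction is needed.
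The next result contains \cite[Theorem 15]{pph} and is proved in Section~\ref{sec:pf-binary}.

\begin{theorem}\label{thm:binary}
The following are equivalent:
\begin{enumerate}
\item[(a)] $\sigma$ quantized networks with binary weights can universally represent;
\item[(b)] $\mcBS_b=\Qps$ for some $b\in\Qis$;
\item[(c)] $g=1$, or $p=1$ and $g\ge1$.
\end{enumerate}
If they hold, three layers suffice in (a).
\end{theorem}

\section{Discussions}\label{sec:discussions}
\subsection{Comparison with the original proof}
Both proofs write the target as a rounded sum with one contribution for each input point.
They differ in how a point is isolated.
After a reduction by symmetry, the proof of \cite[Lemma 5]{pph} has three stages.
It first builds a sum of neurons that is zero on a given box and positive elsewhere; Condition~\ref{cond:shape} ensures that the summands cannot cancel.
A second layer turns this sum into a multiple of the indicator function, again by Condition~\ref{cond:shape}.
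A third layer amplifies the indicator, so that a neuron saturates on the box and rests at a prescribed value elsewhere.
The output layer combines differences of these neurons.

In that construction, the last hidden neurons saturate \emph{at} the selected point, so their input has to be constant on all other points.
We let them saturate \emph{away from} the selected point, at whichever end of $\Qps$ they happen to reach.
Their input then only has to be large in absolute value.
The box detector, the intermediate indicator, the symmetry reduction, and Condition~\ref{cond:shape} all become unnecessary, and one encoder serves every point and every target.

\subsection{Relation to earlier techniques}
From \cite{pph} we take the sum over input points, the duplication of neurons to obtain integer multiples, and the use of saturation to produce elements of $\mcV$.
Projecting a finite set injectively onto a line is a standard first step in memorization results \cite{zhang,vardi}, and merging several integer tests through powers of a large base is familiar from threshold circuits \cite{hansen}.
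Forming a bump from two shifted sigmoids goes back at least to Lapedes and Farber \cite{lapedes}.
The role of first-layer neurons that distinguish inputs is emphasized for floating-point networks in \cite{hwang25,park26}.
Our observation is that fixed-point saturation supplies both the distinguishing neurons and exact bumps for every non-constant $\tau$, and that nothing else is needed.

\subsection{Number of parameters}
Like \cite[Theorem 6]{pph}, Theorem~\ref{thm:main} makes no claim about size, and its proof is wasteful.
The width of the encoder can be exponential in $d|\Qps|$, with correspondingly large biases in the second layer.
A separate analysis in \cite[Section 4.2]{pph} gives $O(2^{2p+(p+1)d}s^2d)$ weights and biases under Condition~\ref{cond:shape}.
Under that condition, we can insert the first stage of their construction into our formula in place of the encoder.
This yields the following smaller bound, proved in Section~\ref{sec:pf-size}.

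\begin{theorem}\label{thm:size}
Suppose that Condition~\ref{cond:shape} holds and that $\mcS_b=\Qps$ for some $b\in\Qis$.
Then every function $\Qps^d\to\Qps$ is a three-layer $\sigma$ quantized network with $O(2^{p+(p+1)d}(s+p)d)$ weights and biases, where the implied constant is absolute.
\end{theorem}

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Lemma~\ref{lem:encoder}}\label{sec:pf-encoder}
Let $z$ be the largest element of $\Qps$ with $\tau(z)\ne\tau(\qm)$.
Then $\tau(t)=\tau(\qm)$ for all $t\in\Qis$ with $t>z$.
List the neurons $\bfx\mapsto\tau(x_i-c+z)$, for $i\in[d]$ and $c\in\Qps$, as $h_1,\dots,h_m$.
For $K\in\bbN$, take $K^k$ copies of $h_k$ and add them all:
\[
E\defeq Kh_1+K^2h_2+\dots+K^mh_m.
\]
Let $\bfx\ne\bfy$, say $x_i<y_i$.
The neuron with this $i$ and $c=x_i$ equals $\tau(z)$ at $\bfx$ and $\tau(\qm)$ at $\bfy$.
Hence $E(\bfx)-E(\bfy)$ is a non-constant polynomial in $K$, and its absolute value is at least $2\qm$ for all large $K$.
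There are finitely many pairs, so one $K$ works for all of them.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf-main}
Since $\mcS_b=\Qps$ has more than one element, $\tau$ is not constant on $\Qps$.
Let $f^*:\Qps^d\to\Qps$, and take $E$ from Lemma~\ref{lem:encoder}.
For each $\bfa\in\Qps^d$, the membership $f^*(\bfa)\in\mcS_b$ means that
\begin{equation}\label{eq:value}
f^*(\bfa)=\round{b+\sum_jw_{\bfa,j}\big(\tau(u_{\bfa,j})-\tau(v_{\bfa,j})\big)}
\end{equation}
for finitely many $w_{\bfa,j},u_{\bfa,j},v_{\bfa,j}\in\Qps$ (an empty sum can be replaced by $\tau(0)-\tau(0)$).
Define
\begin{equation}\label{eq:network}
f(\bfx)\defeq\round{b+\sum_{\bfa\in\Qps^d}\sum_jw_{\bfa,j}\Big(\tau\big(u_{\bfa,j}+E(\bfx)-E(\bfa)\big)-\tau\big(v_{\bfa,j}+E(\bfx)-E(\bfa)\big)\Big)}.
\end{equation}
This is a three-layer $\sigma$ quantized network.
Its first layer consists of the summands of $E$.
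Each second-layer neuron adds them with weight $1$ and has bias $u_{\bfa,j}-E(\bfa)$ or $v_{\bfa,j}-E(\bfa)$, which lies in $\Qis$.
The output has weights $\pm w_{\bfa,j}$ and bias $b$.

If $\bfa\ne\bfx$, then $|E(\bfx)-E(\bfa)|\ge2\qm$.
The two arguments of $\tau$ are then both at least $\qm$ or both at most $-\qm$, and the term vanishes.
Only the terms with $\bfa=\bfx$ remain, so $f(\bfx)=f^*(\bfx)$ by \eqref{eq:value}.\qed

\subsection{Proof of Theorem~\ref{thm:iff}}\label{sec:pf-iff}
Every product $w\nu$ with $w\in\Qps$ and $\nu\in\mcV$ is an integer multiple of $g/s^2$.
By B\'ezout's identity, sums of such products with $w=\pm1/s$ give all these multiples.
Thus
\begin{equation}\label{eq:lattice}
\mcS^\circ=(g/s^2)\bbZ.
\end{equation}

\noindent\textbf{(b) implies (a).} This is Theorem~\ref{thm:main}.

\smallskip\noindent\textbf{(a) implies (c).}
Since $|\Qps|\ge3$, there is a permutation $f^*$ of $\Qps$ that is not monotone.
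One-layer networks with $d=1$ are monotone, so a network representing $f^*$ has a hidden layer.
Hence $f^*=\round{F}$, where $F(x)=b+\sum_jw_j\tau(y_j(x))$ with $y_j(x)\in\Qps$.
Any two values of $F$ differ by an element of $\mcS^\circ$.
By \eqref{eq:lattice}, we get $g\ge1$, and distinct values of $F$ are at least $g/s^2$ apart.

Now let $p\ge2$.
The $2M-1$ elements of $\Qps\setminus\{\pm\qm\}$ are the roundings of $2M-1$ distinct values of $F$.
These values lie in the open interval $(-\qm+\frac1{2s},\qm-\frac1{2s})$, so
\[
(2M-2)\frac{g}{s^2}<\frac{2M-1}{s},\qquad\text{that is,}\qquad g<s+\frac{s}{2M-2}.
\]
Since $s\le M\le2M-2$ and $g$ is an integer, $g\le s$.

\smallskip\noindent\textbf{(c) implies (b) with $b=0$.}
By \eqref{eq:lattice}, $\mcS^\circ$ contains $0$ and is unbounded in both directions, so $0,\pm\qm\in\mcS_0$.
If $p=1$, these are all the elements of $\Qps$.
Otherwise, the numbers that round to any remaining element form a half-open interval of length $1/s\ge g/s^2$, and such an interval meets $\mcS^\circ$.\qed

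\subsection{Proof of Corollary~\ref{cor:act}}\label{sec:pf-act}
By Theorem~\ref{thm:iff}, it suffices to find one value of $\tau$ in $[0,\frac12)$ and one in $[\frac12,1]$.
Note that rounding maps $[\frac12,1]$ into itself.
The first six functions vanish at $0$, and their values at $1$ are $1$, $1$, $1$, $0.73\ldots$, $0.86\ldots$, and $0.84\ldots$, respectively. This settles them.

Sigmoid $1/(1+e^{-x})$ and SoftPlus $\log(1+e^x)$ are positive and satisfy $\sigma(0)\in[\frac12,1]$, $\sigma(-1)<\frac13$, and $\sigma(-\frac32)<\frac14$.
In particular, $\tau(0)\in[\frac12,1]$.
If $s=1$, then $\tau(-1)=0$.
If $s=2$, then $M\ge3$, so $-\frac32\in\Qps$ and $\tau(-\frac32)=0$.
If $s\ge3$, then $0\le\tau(-1)<\frac13+\frac1{2s}\le\frac12$.\qed

\subsection{Proof of Theorem~\ref{thm:binary}}\label{sec:pf-binary}
Under (b), we can choose every $w_{\bfa,j}$ in \eqref{eq:value} from $\{-1,1\}$.
The three-layer network \eqref{eq:network} then has binary weights, which gives (a).
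By B\'ezout's identity, $\mcBS^\circ=(g/s)\bbZ$, which is \eqref{eq:lattice} with $gs$ in place of $g$.
The other two implications are therefore those of Section~\ref{sec:pf-iff}, with $\mcS$ replaced by $\mcBS$ and $g$ by $gs$.
The condition $1\le gs\le s$ means $g=1$.\qed

\subsection{Proof of Theorem~\ref{thm:size}}\label{sec:pf-size}
\noindent\textbf{Replacing the encoder.}
With $\alpha,\beta,z$ from Condition~\ref{cond:shape}, let $\psi(t)\defeq\alpha\tau(\beta z)-\alpha\tau(\beta(z+t))$ for $t\in\Qis$.
Then $\psi(t)=0$ for $t\ge0$, and $\psi(t)\ge1/s$ for $t<0$.
Following the first stage of \cite[Lemma 5]{pph}, put
\[
D_\bfa(\bfx)\defeq2M\sum_{i=1}^d\big(\psi(x_i-a_i)+\psi(a_i-x_i)\big).
\]
This function vanishes at $\bfa$ and is at least $2\qm$ elsewhere, so it can replace $E(\bfx)-E(\bfa)$ in \eqref{eq:network}.
It is a constant in $\Qis$ plus a signed sum of $4dM$ first-layer neurons, each with one input.
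If the sum in \eqref{eq:value} has $n\ge1$ terms, the point $\bfa$ therefore costs $O(ndM)$ parameters.
As $|\Qps^d|\le2^{(p+1)d}$, it remains to show that $n=O(s+p)$ is possible.

\smallskip\noindent\textbf{Shortening the sum.}
By Theorem~\ref{thm:iff}, we may take $b=0$.
Choose $\gamma\in\mcS^\circ$ of least absolute value with $\round{\gamma}=f^*(\bfa)$.
By \eqref{eq:lattice} and saturation, $|\gamma|\le\qm+g/s^2$.
Since $g\le2M$, this gives $|s^2\gamma|\le3sM$.

Let $k_0\defeq\max(s\mcV)\le2M$.
Successively pick $k_1,\dots,k_r\in s\mcV$, each strictly lowering the greatest common divisor of the list, until it equals $g$.
Each step at least halves it, so $r\le p$.
Write $s^2\gamma=\sum_{j=0}^rc_jk_j$ with $c_j\in\bbZ$.
For $j\ge1$, replacing $(c_0,c_j)$ by $(c_0+\ell k_j,c_j-\ell k_0)$ with a suitable $\ell\in\bbZ$ makes $|c_j|\le k_0/2\le M$.
Since $|k_j|\le k_0$, we then have $|c_0|\le(3s+r)M$, so $c_0/s$ is a sum of $3s+r$ elements of $\Qps$.
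Thus $\gamma=\sum_j(c_j/s)(k_j/s)$ is a sum of $3s+2r\le3s+2p$ products $w\nu$ with $w\in\Qps$ and $\nu\in\mcV$.\qed

\section{Conclusion}\label{sec:conclusion}
In this paper, we derive universal representation under fixed-point arithmetic from one encoder and the formula \eqref{eq:network}.
The argument places no restriction on the shape of the activation function, and it treats general and binary weights together.
The one hypothesis that remains is also necessary, and it can be checked by computing a greatest common divisor.

\end{document}
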